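# Trimmed mean regression in the copula setting: attainable distributions, sharp bounds and a note on M-regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\mathbf X,Y)$ have uniform marginals on $[0,1]$. Kaiser and Trutschnig found sharp bounds for the $L^p$-deviation of the mean regression function from $\frac12$, for the mass of the sets on which this deviation is large, and for the average of a quantile regression function. We consider all trimmed mean regression functions, a family which contains the mean and the expected shortfall and has the quantiles as limits, and we determine exactly which distributions they can have. The criterion extends Strassen's theorem and has a version for every response distribution on $[0,1]$. It yields both sharp deviation bounds in closed form for all trimming levels. The mass bound does not lie between those for the mean and the median: these two coincide, whereas keeping the middle third increases the constant by the factor $\frac98$. We also describe the attainable distributions for M-regression when the score has a log-concave derivative. For these two families this answers a question of Kolotilin and Wolitzky.

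*Keywords:* copulas, regression, trimmed means, quantiles, majorization

*2020 MSC:* 60E15, 62H05, 62G08

## 1. Introduction

Mean and quantile regression are the two ends of a scale. Averaging the conditional $\tau$-quantiles of a response $Y$ given covariates $\mathbf X$ over $\tau\in(\alpha,\beta)$ gives the conditional trimmed mean, a standard tool of robust statistics (see [6]). It is the conditional mean for $(\alpha,\beta)=(0,1)$ and the conditional expected shortfall for $\beta=1$, and it tends to the conditional $\beta$-quantile as $\alpha\uparrow\beta$.

If the distribution function of $(\mathbf X,Y)$ is a copula $C$ (see [4]), uniformity of $Y$ restricts all of these functions. Kaiser and Trutschnig [7, Theorems 5 and 12] proved that the mean regression function $r_C$ obeys the sharp inequalities
$$
\mathbb E\,|r_C(\mathbf X)-\tfrac12|^p\le \frac{2^{-p}}{p+1},\qquad \mathbb P\big(|r_C(\mathbf X)-\tfrac12|\ge a\big)\le\min\{1,2-4a\}\tag{1}
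$$
for $p\in[1,\infty)$ and $a\in[0,\frac12]$. They also showed that the average conditional $\tau$-quantile lies in $[\frac\tau2,\frac{1+\tau}2]$. Their results on estimation have since been extended in [14].

At the two ends of the scale even the set of all attainable distributions is known. For the mean it consists of the distributions dominated by that of $Y$ in convex order (Strassen [15]). For the $\tau$-quantile, with free choice in case of non-uniqueness, it consists of the distributions whose quantile function lies between $\tau u$ and $\tau+(1-\tau)u$ (Benoît and Dubra [2], Yang and Zentefis [16], Kolotilin and Wolitzky [10]). In [10, Section 5] it is left open whether these two theorems have a useful analogue for statistics between the median and the mean, the motivating examples being M-functionals. Optimization problems for M-functionals are studied in [8, 9], and for tail means on finite state spaces in [3]. We are not aware of a description of the attainable distributions in either case.

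Our main result, Theorem 7, gives such a description for all $0\le\alpha<\beta\le1$. In the copula setting it says that a distribution is attainable exactly if two maximal functions built from its quantile function vanish at the point $1$. For the trimmed mean regression function $r_C^{\alpha,\beta}$ we deduce
$$
\max_C\ \mathbb E\,|r^{\alpha,\beta}_C(\mathbf X)-\tfrac12|^p=\frac{\sigma}{p+1}\Big[\big(\tfrac12\big)^{p+1}-\big(\tfrac12-\tfrac1\sigma\big)^{p+1}\Big],\qquad \sigma:=\frac1\beta+\frac1{1-\alpha},\tag{2}
$$
as well as
$$
\max_C\ \mathbb P\big(|r^{\alpha,\beta}_C(\mathbf X)-\tfrac12|\ge a\big)=\min\Big\{1,\Big(\frac{1+\beta-2\alpha}{(1-\alpha)^2}+\frac{2\beta-\alpha}{\beta^2}\Big)\big(\tfrac12-a\big)\Big\}.\tag{3}
$$
Both identities hold in every dimension and for every prescribed copula of the covariates. The case $(\alpha,\beta)=(0,1)$ is (1), and the quantile inequality of [7] follows in the limit $\alpha\uparrow\beta$.

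Our constructions serve the smallest regression values first, using responses that are as concentrated as possible. This idea comes from the left-curtain coupling of Beiglböck and Juillet [1] and from the single-dipped solutions in [8, 9]. The merging step in Lemma 4 is familiar from majorization [11] and from preemptive scheduling [5]; scheduling with nested restrictions is treated in [12].

Section 2 fixes the notation. Section 3 shows that, for every continuous monotone location functional, attainability splits into two one-sided problems. Section 4 solves these for trimmed means and derives (2) and (3). Section 5 solves them for a class of M-functionals.

## 2. Notation and Preliminaries

We write $\mathbb I=[0,1]$ and $\lambda$ for the Lebesgue measure on $\mathbb I$. The word *increasing* is used in the weak sense. The set $\mathcal P$ of Borel probability measures on $\mathbb I$ carries the weak topology, in which it is compact and metrizable. For $\nu\in\mathcal P$ let
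$$q_\nu(s):=\inf\{y\in\mathbb I:\nu([0,y])\ge s\}\qquad(s\in\mathbb I),$$
and write $\nu\preceq\nu'$ if $q_\nu\le q_{\nu'}$. The push-forward of $\nu$ via $f$ is $\nu^f$, and $\bar\nu$ is the push-forward via $y\mapsto1-y$. Thus $q_{\bar\nu}(s)=1-q_\nu(1-s)$ for almost every $s$. We put $L_b(s):=b+(1-b)s$.

As in [7], for $d\ge2$ we let $\mathcal C^d_A$ denote the family of $d$-dimensional copulas whose first $d-1$ coordinates have the copula $A$. The measure corresponding to $A$ is $\mu_A$, with $\mu_A=\lambda$ if $d=2$. For $(\mathbf X,Y)\sim C$, the Markov kernel $K_C(\mathbf x,\cdot)$ is the conditional distribution of $Y$ given $\mathbf X=\mathbf x$, and $Q^\tau_C(\mathbf x):=q_{K_C(\mathbf x,\cdot)}(\tau)$.

A *location functional* is a continuous map $T:\mathcal P\to\mathbb I$ which is increasing with respect to $\preceq$ and satisfies $T(\delta_y)=y$. Our main examples are the trimmed means, with their regression functions:
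$$
T_{\alpha,\beta}(\nu):=\frac1{\beta-\alpha}\int_\alpha^\beta q_\nu(\tau)\,d\tau,\qquad r_C^{\alpha,\beta}(\mathbf x):=\frac1{\beta-\alpha}\int_\alpha^\beta Q^\tau_C(\mathbf x)\,d\tau\qquad(0\le\alpha<\beta\le1).
$$
Under reflection we have
$$
T_{\alpha,\beta}(\nu)=1-T_{1-\beta,1-\alpha}(\bar\nu).\tag{4}
$$

A *splitting* of $\pi\in\mathcal P$ is a random element $\kappa$ of $\mathcal P$ with $\mathbb E\,\kappa(F)=\pi(F)$ for all Borel sets $F$. Splittings are exactly the conditional distributions of a response $Y\sim\pi$ given some covariate. We let $\mathcal R_T(\pi)$ denote the set of distributions of $T(\kappa)$, where $\kappa$ runs through all splittings of $\pi$, and call its elements *attainable*. Furthermore,
$$
\mathcal R^\downarrow_T(\pi):=\{\eta\in\mathcal P:\eta\preceq\eta'\text{ for some }\eta'\in\mathcal R_T(\pi)\},
$$
and $\mathcal R_T^\uparrow(\pi)$ is defined in the same way with $\succeq$. For $T=T_{\alpha,\beta}$ we use the subscript $\alpha,\beta$. The two lemmas of this section are proved in Appendix A.

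**Lemma 1.** *Let $T$ be a location functional.*

1. *For all $d\ge2$ and all $A$, the set $\mathcal R_T(\lambda)$ consists precisely of the distributions under $\mu_A$ of the functions $\mathbf x\mapsto T(K_C(\mathbf x,\cdot))$ with $C\in\mathcal C^d_A$.*
2. *The set $\{(\pi,\eta)\in\mathcal P^2:\eta\in\mathcal R_T(\pi)\}$ is convex and compact.*

For a bounded Borel function $g$ on $(0,1]$ consider the one-sided maximal function
$$
\mathcal Mg(u):=\max\Big\{0,\ \sup_{0\le v<u}\frac1{u-v}\int_v^u g\,d\lambda\Big\}\qquad(u\in(0,1]).
$$
Our criterion uses the following discounted version of it.

**Lemma 2.** *For $\gamma\in(0,1]$ there is exactly one bounded Borel function $D=:\mathcal M_\gamma g$ on $(0,1]$ with*
$$
D=\mathcal M\big(\gamma g+(1-\gamma)D\big).\tag{5}
$$
*It has the following properties.*

1. *The iterates $D_0=0$, $D_{n+1}=\mathcal M(\gamma g+(1-\gamma)D_n)$ increase to $D$, and $\|D-D_n\|_\infty\le(1-\gamma)^n\|g\|_\infty$.*
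2. *Every bounded Borel function $D'$ with $D'\ge\mathcal M(\gamma g+(1-\gamma)D')$ satisfies $D'\ge D$.*
3. *If $c\ge0$ and $u\mapsto g(u)+cu$ is increasing, then so is $u\mapsto D(u)+cu$.*

We will use two standard facts. The first is the distributional transform (see [13]): if $\xi\sim\rho\in\mathcal P$ and $W\sim\lambda$ are independent, then $U:=\rho([0,\xi))+W\rho(\{\xi\})$ is uniform and $\xi=q_\rho(U)$ almost surely. The second is elementary: if a measure $\vartheta\le\lambda$ of mass $\ell$ is concentrated on $[b,c]$, then every increasing $f$ satisfies
$$
\int_b^{b+\ell}f\,d\lambda\ \le\ \int f\,d\vartheta\ \le\ \int_{c-\ell}^cf\,d\lambda.\tag{6}
$$

## 3. Regression with a General Location Functional

We first show that every distribution lying between two attainable ones is attainable. No linearity or convexity of $T$ is needed.

**Theorem 3 (interval property).** *For every location functional $T$ and every $\pi\in\mathcal P$ we have*
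$$\mathcal R_T(\pi)=\mathcal R^\downarrow_T(\pi)\cap\mathcal R^\uparrow_T(\pi).$$

*Proof.* Only the inclusion $\supseteq$ needs proof. Let $\eta$ belong to the intersection. Then there are $Z\sim\eta$ and splittings $\kappa_-,\kappa_+$ of $\pi$ on a common probability space with
$$T(\kappa_-)\le Z\le T(\kappa_+).$$
To obtain them, couple the three real variables comonotonically and draw $\kappa_\pm$ from its conditional distribution given $T(\kappa_\pm)$.

By Lemma 1 the set $\mathcal K:=\{\rho\in\mathcal P:\eta\in\mathcal R_T(\rho)\}$ is convex and compact. It contains $\eta$, as the splitting $\delta_Z$ shows. Suppose that $\pi\notin\mathcal K$. The separation theorem provides a continuous $f:\mathbb I\to\mathbb R$ with
$$
\int f\,d\pi<\int f\,d\rho\qquad\text{for all }\rho\in\mathcal K.\tag{7}
$$
After adding a constant, $\min f=f(y_0)=0$ for some $y_0$.

Let $a_-(y)$ be the largest minimizer of $f$ on $[0,y]$ and $a_+(y)$ the smallest minimizer of $f$ on $[y,1]$. Both maps are increasing, hence measurable. Both intervals contain $y$ and one of them contains $y_0$, so
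$$
f\circ a_-+f\circ a_+\le f.\tag{8}
$$
Since $a_-(y)\le y\le a_+(y)$, monotonicity of $T$ gives $T(\kappa_-^{a_-})\le Z\le T(\kappa_+^{a_+})$.

Put $\kappa':=\kappa_+^{a_+}$ on $\{Z\ge y_0\}$ and $\kappa':=\kappa_-^{a_-}$ on $\{Z<y_0\}$. In both cases $Z$ lies between $T(\delta_{y_0})=y_0$ and $T(\kappa')$. The continuous function
$$H(s):=T\big((1-s)\delta_{y_0}+s\kappa'\big)-Z$$
therefore has a smallest zero $\theta\in\mathbb I$. This zero is measurable, because $\theta\le s$ holds exactly if the infimum of $|H|$ over $\mathbb Q\cap[0,s]$ is $0$.

The random measure $\kappa:=(1-\theta)\delta_{y_0}+\theta\kappa'$ satisfies $T(\kappa)=Z$, so $\rho:=\mathbb E\kappa$ belongs to $\mathcal K$. However, $f\ge0=f(y_0)$ and (8) give
$$
\int f\,d\rho\le\mathbb E\int f\,d\kappa_-^{a_-}+\mathbb E\int f\,d\kappa_+^{a_+}=\int(f\circ a_-+f\circ a_+)\,d\pi\le\int f\,d\pi,
$$
which contradicts (7). ∎

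## 4. Trimmed Mean Regression

In this section $0\le\alpha<\beta\le1$, the dimension $d\ge2$ and the copula $A$ are arbitrary. We set
$$
\gamma_+:=\frac{\beta-\alpha}{1-\alpha},\qquad\gamma_-:=\frac{\beta-\alpha}{\beta}.
$$
Replacing $(\alpha,\beta)$ by $(1-\beta,1-\alpha)$, as in (4), interchanges $\gamma_+$ and $\gamma_-$.

### 4.1. The attainable distributions

A *ceiling* is an increasing function $S:(0,1]\to(0,1]$ with $S(u)\ge u$ for all $u$. We will need bivariate copulas that are concentrated below a given ceiling and have sufficiently large conditional means. We begin with the discrete case.

**Lemma 4.** *Let $h_1\le\dots\le h_n$ and $y_1\le\dots\le y_n$ be real numbers, and let $s_1\le\dots\le s_n$ be integers with $i\le s_i\le n$. Suppose that*
$$
\sum_{i=k-\ell+1}^kh_i\le\sum_{j=s_k-\ell+1}^{s_k}y_j\qquad(1\le\ell\le k\le n).\tag{9}
$$
*Then there is a doubly stochastic matrix $(P_{ij})$ such that $P_{ij}=0$ for $j>s_i$ and $\sum_jP_{ij}y_j\ge h_i$ for all $i$.*

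*Proof.* We use induction on $n$; the case $n=1$ is clear.

If $h_1\le y_1$, set $P_{11}=1$ and delete the first row and the first column. The conditions for the smaller problem, with bounds $s_2-1,\dots,s_n-1$, are the inequalities (9) with $\ell<k$, so the induction hypothesis applies.

Now let $h_1>y_1$. Since $h_1\le y_{s_1}$, there are $j<s_1$ and $\theta\in\mathbb I$ with $h_1=\theta y_j+(1-\theta)y_{j+1}$. Set $P_{1j}=\theta$ and $P_{1,j+1}=1-\theta$. Delete the first row and merge the columns $j$ and $j+1$ into one column with the value
$$
(1-\theta)y_j+\theta y_{j+1}=y_j+y_{j+1}-h_1.
$$
The new values $y'_1,\dots,y'_{n-1}$ are still ordered. We again use the bounds $s_2-1,\dots,s_n-1$, all of which are at least $j$. For $1\le\ell<k\le n$ we have to check that
$$
\sum_{i=k-\ell+1}^kh_i\le y'_{s_k-\ell}+\dots+y'_{s_k-1}.
$$
If $s_k-\ell>j$, this is (9). Otherwise the right-hand side contains the merged value, and (9) with $\ell+1$ in place of $\ell$ shows that it equals
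$$
y_{s_k-\ell}+\dots+y_{s_k}-h_1\ \ge\ \sum_{i=k-\ell}^kh_i-h_1\ \ge\ \sum_{i=k-\ell+1}^kh_i.
$$
Take the matrix given by the induction hypothesis and distribute its merged column to the columns $j$ and $j+1$ in the proportions $1-\theta$ and $\theta$. Together with the first row this gives a doubly stochastic matrix with the required weighted row sums. It has the required zeros because $j+1\le s_1\le s_i$. ∎

**Lemma 5.** *Let $S$ be a ceiling, and let $h:(0,1]\to\mathbb I$ and $\psi:\mathbb I\to\mathbb I$ be increasing with*
$$
\int_v^uh\,d\lambda\le\int_{S(u)-(u-v)}^{S(u)}\psi\,d\lambda\qquad(0\le v<u\le1).
$$
*Then there are uniform random variables $U,R$ such that, almost surely, $R\le S(U)$ and $\mathbb E(\psi(R)\mid U)\ge h(U)$.*

*Proof.* Fix $n$ and write $I_i:=(\frac{i-1}n,\frac in]$. Let $h_i$ and $y_i$ be the averages of $h$ and $\psi$ over $I_i$, and put $s_i:=\lceil nS(i/n)\rceil$. Moving an interval to the right does not decrease the integral of $\psi$, so (9) holds. Take $(P_{ij})$ from Lemma 4, and let $\mu_n$ be the checkerboard measure which spreads the mass $P_{ij}/n$ uniformly on $I_i\times I_j$. A subsequence of $(\mu_n)$ converges weakly to a doubly stochastic measure $\mu$. Let $(U,R)\sim\mu$.

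For $u<u'$ and $\varepsilon>0$, the relatively open set $[0,u)\times(S(u')+\varepsilon,1]$ is $\mu_n$-null for all large $n$, hence $\mu$-null. Using rational $u,u',\varepsilon$ we obtain $R\le S(U+)$ almost surely. As $S$ has at most countably many jumps, $R\le S(U)$ almost surely.

For $0\le b<c\le1$, summing over the intervals $I_i\subseteq(b,c]$ gives
$$
\int\mathbf 1_{(b,c]}(u)\,\psi(r)\,d\mu_n(u,r)\ge\int_b^ch\,d\lambda-\frac2n.
$$
The integrand on the left is bounded, and its discontinuities lie on countably many horizontal and vertical lines, which are $\mu$-null. Passing to the limit yields $\mathbb E[\psi(R);\,b<U\le c]\ge\int_b^ch\,d\lambda$. Since $b$ and $c$ were arbitrary, the second assertion follows. ∎

For increasing $t,\psi:\mathbb I\to\mathbb I$ and $\gamma\in(0,1]$ we write $t\lhd_\gamma\psi$ if there is a ceiling $S$ with
$$
\int_v^u\big(\gamma\,t+(1-\gamma)\,\psi\circ S\big)\,d\lambda\ \le\ \int_{S(u)-(u-v)}^{S(u)}\psi\,d\lambda\qquad(0\le v<u\le1).\tag{10}
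$$
For $\gamma=1$ the best choice is $S\equiv1$, so $\lhd_1$ is weak majorization. The relation $\lhd_\gamma$ solves the one-sided problem for trimmed means.

**Lemma 6.** *For $\pi,\eta\in\mathcal P$ we have $\eta\in\mathcal R^\downarrow_{\alpha,\beta}(\pi)$ if and only if $q_\eta\lhd_{\gamma_+}q_\pi\circ L_\alpha$.*

*Proof.* Write $\gamma=\gamma_+$, $t=q_\eta$ and $\psi=q_\pi\circ L_\alpha$. Since $L_\alpha(\gamma)=\beta$, every $\nu\in\mathcal P$ satisfies
$$
\gamma\,T_{\alpha,\beta}(\nu)=\int_0^\gamma q_\nu\circ L_\alpha\,d\lambda.\tag{11}
$$

(i) *Sufficiency.* Suppose that (10) holds, and apply Lemma 5 to $h=\gamma t+(1-\gamma)\psi\circ S$. Let $\nu_U$ be the conditional distribution of $\psi(R)$ given $U$, and let $\pi_0$ be the distribution of $s\mapsto q_\pi(\alpha s)$ under $\lambda$. Then
$$\kappa:=\alpha\pi_0+(1-\alpha)\nu_U$$
is a splitting of $\pi$. The measure $\pi_0$ is concentrated on $[0,q_\pi(\alpha)]$, and $\nu_U$ is almost surely concentrated on $[q_\pi(\alpha),\psi(S(U))]$. Hence $q_\kappa\circ L_\alpha=q_{\nu_U}$ on $(0,1]$, and (11) gives
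$$
\gamma\,T_{\alpha,\beta}(\kappa)=\int_0^1q_{\nu_U}\,d\lambda-\int_\gamma^1q_{\nu_U}\,d\lambda\ \ge\ h(U)-(1-\gamma)\psi(S(U))=\gamma\,t(U).
$$
As $t(U)\sim\eta$, we conclude that $\eta\in\mathcal R^\downarrow_{\alpha,\beta}(\pi)$.

(ii) *Necessity.* Condition (10) is preserved when $t$ is decreased. We may therefore assume that $\eta$ is the distribution of $Z:=T_{\alpha,\beta}(\kappa)$ for a splitting $\kappa$ of $\pi$. Let $V,W$ be uniform, with $\kappa,V,W$ independent, and set
$$
\xi(s):=q_\kappa\big(L_\alpha(\min\{s,\gamma\})\big)\qquad(s\in\mathbb I).
$$
Since $q_\kappa(V)\sim\pi$, for every $y\in\mathbb I$ we have
$$
\mathbb P(\xi(V)>y)\le\mathbb P\big(q_\kappa(V)>y\mid V>\alpha\big)\le\min\Big\{1,\frac{\pi((y,1])}{1-\alpha}\Big\}=\lambda(\{\psi>y\}).
$$
The distribution $\rho$ of $\xi(V)$ thus satisfies $q_\rho\le\psi$ on $(0,1]$.

Consider the increasing random function $G(y):=\rho([0,y))+W\rho(\{y\})$, and put $R:=G(\xi(V))$ and $B:=G(\xi(\gamma))$. By the distributional transform $R$ is uniform, and almost surely
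$$
\xi(V)\le\psi(R),\qquad R\le B,\qquad R=B\ \text{ on }\{V>\gamma\}.\tag{12}
$$
Let $S$ be the quantile function of $B$. Both $B$ and $Z$ are functions of $(\kappa,W)$. Two further distributional transforms, with new independent randomizers, give uniform variables $U,U'$ such that $B=S(U)$ and $Z=t(U')$ almost surely, and such that $V$ is independent of $(\kappa,W,U,U')$. On $\{U\le u\}$ we have $R\le S(u)$. Comparing probabilities gives $u\le S(u)$, so $S$ is a ceiling.

Fix $0\le v<u\le1$. By continuity there is $c\in\mathbb I$ with $\mathbb P(U\le u,\,U'\le c)=v$, and necessarily $c\ge v$. The event $E:=\{U\le u,\,U'>c\}$ has probability $u-v$. The first inequality in (6), applied to the measure $\mathbb P(\{U'\in\cdot\}\cap E)$, yields
$$
\mathbb E[Z;E]\ge\int_v^ut\,d\lambda.\tag{13}
$$
Now consider the disjoint union
$$
F:=\big(E\cap\{V\le\gamma\}\big)\ \cup\ \{v<U\le u,\ V>\gamma\}.
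$$
It has probability $u-v$, and $R\le S(u)$ on $F$. The second inequality in (6), followed by (12) and (11), gives
$$
\begin{aligned}
\int_{S(u)-(u-v)}^{S(u)}\psi\,d\lambda&\ \ge\ \mathbb E[\psi(R);F]\\
&\ \ge\ \mathbb E[\xi(V);\,E\cap\{V\le\gamma\}]+\mathbb E[\psi(S(U));\,v<U\le u,\,V>\gamma]\\
&\ =\ \gamma\,\mathbb E[Z;E]+(1-\gamma)\int_v^u\psi\circ S\,d\lambda .
\end{aligned}
$$
Together with (13) this is (10). ∎

We can now prove the main result.

**Theorem 7 (attainable distributions).** *Let $\eta\in\mathcal P$.*

1. *For every $\pi\in\mathcal P$ we have $\eta\in\mathcal R_{\alpha,\beta}(\pi)$ if and only if*
$$q_\eta\lhd_{\gamma_+}q_\pi\circ L_\alpha\qquad\text{and}\qquad q_{\bar\eta}\lhd_{\gamma_-}q_{\bar\pi}\circ L_{1-\beta}.$$
2. *There is a copula $C\in\mathcal C^d_A$ such that $r_C^{\alpha,\beta}$ has distribution $\eta$ under $\mu_A$ if and only if*
$$
\mathcal M_{\gamma_+}(q_\eta-L_\alpha)(1)=0\qquad\text{and}\qquad\mathcal M_{\gamma_-}(q_{\bar\eta}-L_{1-\beta})(1)=0.\tag{14}
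$$

*Proof.* By (4), $\eta\in\mathcal R^\uparrow_{\alpha,\beta}(\pi)$ is equivalent to $\bar\eta\in\mathcal R^\downarrow_{1-\beta,1-\alpha}(\bar\pi)$. The first assertion therefore follows from Theorem 3 and Lemma 6.

For the second assertion take $\pi=\lambda$. In view of Lemma 1 it suffices to show the following for $b\in[0,1)$, $\gamma\in(0,1]$, increasing $t:\mathbb I\to\mathbb I$ and $g:=t-L_b$:
$$t\lhd_\gamma L_b\iff\mathcal M_\gamma g(1)=0.$$
With $\psi=L_b$, the substitution $D(u)=(1-b)(S(u)-u)$ turns (10) into
$$
\int_v^u\big(\gamma g+(1-\gamma)D\big)\,d\lambda\le(u-v)D(u).
$$
Hence (10) and $S(u)\ge u$ together say that $D\ge\mathcal M(\gamma g+(1-\gamma)D)$.

If $S$ is a ceiling satisfying (10), then $S(1)=1$, and Lemma 2(2) gives $0\le\mathcal M_\gamma g(1)\le D(1)=0$.

Conversely, let $\mathcal M_\gamma g(1)=0$ and define $S(u):=u+\mathcal M_\gamma g(u)/(1-b)$. This function is increasing by Lemma 2(3) with $c=1-b$, and it satisfies $S(u)\ge u$ and $S(1)=1$. So $S$ is a ceiling, and (10) follows from (5). ∎

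By Lemma 2(1), the two numbers in (14) are limits of an explicit iteration which converges geometrically.

**Example 8 (the two ends of the scale).** Since $\mathcal M_\gamma g\ge D_1=\gamma\mathcal Mg$, condition (14) implies
$$
\int_v^1q_\eta\,d\lambda\le\int_v^1L_\alpha\,d\lambda,\qquad\int_0^vq_\eta\,d\lambda\ge\int_0^v\beta u\,du\qquad(v\in\mathbb I).\tag{15}
$$
For the mean we have $\gamma_\pm=1$, so (14) is equivalent to (15), which is then the convex order condition. In the other direction, $g\le0$ almost everywhere implies $\mathcal M_\gamma g=0$. Thus (14) holds whenever
$$
\beta u\le q_\eta(u)\le L_\alpha(u)\qquad\text{for almost every }u.\tag{16}
$$
As $\alpha,\beta\to\tau$, this becomes the known condition for the $\tau$-quantile.

### 4.2. Sharp bounds for the $L^p$-deviation

The $L^p$-bound is a special case of a formula for all convex loss functions.

**Theorem 9 (convex deviations).** *For every continuous convex $\varphi:\mathbb I\to\mathbb R$ we have*
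$$
\max_{C\in\mathcal C^d_A}\int\varphi\big(r_C^{\alpha,\beta}\big)\,d\mu_A=\int_0^1\max\big\{\varphi(\beta u),\,\varphi(\alpha+(1-\alpha)u)\big\}\,du .
$$
*In particular, (2) holds for every $p\in[1,\infty)$.*

*Proof.* For $x\in\mathbb I$ let $t_x(u):=\beta u$ for $u\le x$ and $t_x(u):=L_\alpha(u)$ for $u>x$. Since $\beta u\le u\le L_\alpha(u)$, the function $t_x$ is increasing, and its distribution under $\lambda$ is attainable by (16).

Both endpoints of the interval $[\beta u,L_\alpha(u)]$ increase with $u$, hence so does the slope of the chord of $\varphi$ over it. (For $(\alpha,\beta)=(0,1)$ the interval is a point and the following claim is trivial.) Consequently there is an $x$ with $\varphi(t_x(u))=\max\{\varphi(\beta u),\varphi(L_\alpha(u))\}$ for almost every $u$. So the right-hand side is attained.

For the upper bound we may assume, by uniform approximation, that $\varphi$ is continuously differentiable. Let $t$ be the quantile function of $r_C^{\alpha,\beta}$. The function $w:=\varphi'\circ t$ is bounded and increasing. Choose $x$ such that $w\le0$ on $(0,x)$ and $w\ge0$ on $(x,1)$, and let $w^+,w^-$ be the positive and negative parts of $w$. Convexity gives
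$$
\int_0^1\big(\varphi(t)-\varphi(t_x)\big)\,d\lambda\le\int_0^1w\,(t-t_x)\,d\lambda=\int_0^1w^+(t-L_\alpha)\,d\lambda-\int_0^1w^-(u)\big(t(u)-\beta u\big)\,du .
$$
The superlevel sets of $w^+$ are intervals ending at $1$, and those of $w^-$ are intervals starting at $0$. By the layer cake representation and (15), the last expression is at most $0$. This proves the upper bound.

For $\varphi(y)=|y-\frac12|^p$ the optimal $x$ satisfies $\beta x=1-L_\alpha(x)=1/\sigma\le\frac12$. The maximum therefore equals $\sigma\int_0^{1/\sigma}(\frac12-y)^p\,dy$, which is (2). ∎

The choices $\varphi(y)=\pm y$ give the sharp bounds
$$\frac\beta2\le\int r_C^{\alpha,\beta}\,d\mu_A\le\frac{1+\alpha}2.$$
By left-continuity of quantile functions, $r_C^{\alpha,\tau}\to Q_C^\tau$ pointwise as $\alpha\uparrow\tau$. Dominated convergence then returns the quantile inequality of [7, Section 4].

### 4.3. Sharp bounds for the mass of sets with large deviation

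The majorization inequalities (15) are too weak to give (3). We extract a stronger consequence from (14).

**Lemma 10 (fractional majorization).** *If $\mathcal M_\gamma g(1)=0$, then*
$$\int_v^1(u-v)^{\gamma-1}g(u)\,du\le0\qquad\text{for every }v\in[0,1).$$

*Proof.* Put $D=\mathcal M_\gamma g$ and $J(u):=\int_v^u(\gamma g+(1-\gamma)D)\,d\lambda$. Then $J$ is Lipschitz with $J(v)=0$, and (5) gives $J(u)\le(u-v)D(u)$ for $u>v$. For almost every $u>v$ it follows that
$$
\frac{d}{du}\Big[(u-v)^{\gamma-1}J(u)\Big]=(u-v)^{\gamma-1}\Big[\gamma g(u)+(1-\gamma)\Big(D(u)-\frac{J(u)}{u-v}\Big)\Big]\ge\gamma(u-v)^{\gamma-1}g(u).
$$
Integrate over $(v,1)$, and use that $(u-v)^{\gamma-1}J(u)\to0$ as $u\downarrow v$ and that $J(1)\le(1-v)D(1)=0$. ∎

The constants in (3) are
$$
k_+:=\frac{1+\gamma_+}{1-\alpha}=\frac{1+\beta-2\alpha}{(1-\alpha)^2},\qquad k_-:=\frac{1+\gamma_-}{\beta}=\frac{2\beta-\alpha}{\beta^2}.
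$$

**Theorem 11 (tail bounds).** *For every $C\in\mathcal C^d_A$ and every $c\in\mathbb I$ we have*
$$
\mu_A\big(\{r_C^{\alpha,\beta}\ge1-c\}\big)\le k_+c,\qquad\mu_A\big(\{r_C^{\alpha,\beta}\le c\}\big)\le k_-c.
$$

*Proof.* By reflection it suffices to prove the first inequality. Let $m>0$ be its left-hand side, let $t$ be the quantile function of $r_C^{\alpha,\beta}$, and write $\gamma=\gamma_+$. For $u>1-m$ we have $t(u)\ge1-c$, and so
$$t(u)-L_\alpha(u)\ge(1-\alpha)(1-u)-c.$$
Theorem 7 and Lemma 10 with $v=1-m$ yield
$$
0\ge\int_0^ms^{\gamma-1}\big((1-\alpha)(m-s)-c\big)\,ds=\frac{m^\gamma}\gamma\Big(\frac{(1-\alpha)m}{1+\gamma}-c\Big).
$$
This means $m\le k_+c$. ∎

The next example provides the extremal copulas. As in [7, Example 13] they are ordinal sums, but the summands are now singular.

**Example 12 (extremal copulas).** Let $z:=1-1/k_+$. Then
$$
z-\alpha=\frac{\beta-\alpha}{1+\gamma_+},\qquad\beta-z=\frac{\gamma_+(\beta-\alpha)}{1+\gamma_+},\qquad1-z=\frac{1-\alpha}{1+\gamma_+},
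$$
so that $\alpha<z<\beta$ and $(z-\alpha)^2=(\beta-z)(1-z)$. Consider
$$
K(x,\cdot):=\alpha\,\delta_{\alpha x}+(z-\alpha)\,\delta_{z-(z-\alpha)x}+(1-z)\,\delta_{z+(1-z)x}\qquad(x\in\mathbb I).
$$
Integrating over $x$, the three summands give $\lambda$ restricted to $[0,\alpha]$, $[\alpha,z]$ and $[z,1]$. Hence $K$ is the Markov kernel of a bivariate copula $C_+$, and
$$
(\beta-\alpha)\big(r^{\alpha,\beta}_{C_+}(x)-z\big)=-(z-\alpha)^2x+(\beta-z)(1-z)x=0.
$$
Thus $r_{C_+}^{\alpha,\beta}\equiv1-1/k_+$. Carrying out the same construction for $(1-\beta,1-\alpha)$ and reflecting the response gives a copula $C_-$ with $r^{\alpha,\beta}_{C_-}\equiv1/k_-$.

For $m_\pm\ge0$ with $m_-+m_+\le1$, let $O$ be the ordinal sum (see [4, §3.8]) of $C_-$ on $(0,m_-)$ and $C_+$ on $(1-m_+,1)$. Trimmed means commute with increasing affine maps, so
$$
r_O^{\alpha,\beta}=\frac{m_-}{k_-}\ \text{ on }(0,m_-),\qquad r_O^{\alpha,\beta}=1-\frac{m_+}{k_+}\ \text{ on }(1-m_+,1).
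$$
The kernel $\mathbf x\mapsto K_O(x_1,\cdot)$ defines an element of $\mathcal C^d_A$ whose regression function has the same distribution.

**Corollary 13.** *For every $a\in[0,\frac12]$ identity (3) holds, that is,*
$$
\max_{C\in\mathcal C^d_A}\mu_A\big(\{|r_C^{\alpha,\beta}-\tfrac12|\ge a\}\big)=\min\big\{1,(k_++k_-)(\tfrac12-a)\big\}.
$$
*Moreover, a constant $z$ occurs as a regression function $r_C^{\alpha,\beta}$ if and only if $1/k_-\le z\le1-1/k_+$.*

*Proof.* The upper bound is Theorem 11 with $c=\frac12-a$. It is attained in Example 12 with $m_\pm=k_\pm\min\{c,1/(k_++k_-)\}$. The condition on $z$ is necessary by Theorem 11, and it is sufficient by Theorem 3 applied to the distributions produced by $C_-$ and $C_+$. ∎

If $\beta<1$, the constant $\frac{1+\alpha}2$ satisfies (15) but exceeds $1-1/k_+$. So (14) cannot be replaced by the majorization inequalities (15).

**Example 14 (symmetric trimming).** For $\beta=1-\alpha$ the maximum in Corollary 13 is $\min\{1,k(1-2a)\}$ with
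$$
k=2+\frac{\alpha(1-2\alpha)}{(1-\alpha)^2}.
$$
We have $k=2$ for the mean and again in the median limit $\alpha\to\frac12$. In between $k>2$, and the largest value $\frac94$ is taken at $\alpha=\frac13$. The regression function based on the middle third can therefore stay at distance $\frac5{18}$ from $\frac12$ almost everywhere. For the mean and for the median, a deviation of this size is possible only on a set of mass at most $\frac89$.

## 5. A Note on M-Regression

Theorem 3 also applies to the second classical way of passing from means to quantiles. Let $\chi:[-1,1]\to\mathbb R$ be continuously differentiable with $\chi(0)=0$, and assume that $\chi'$ is positive and log-concave. Let $T_\chi(\nu)$ be the unique $z\in\mathbb I$ with
$$\int\chi(y-z)\,d\nu(y)=0.$$
The integral is jointly continuous in $(\nu,z)$, increasing in $\nu$ and strictly decreasing in $z$, so $T_\chi$ is a location functional. The score $\bar\chi(x):=-\chi(-x)$ satisfies the same assumptions, and $T_\chi(\nu)=1-T_{\bar\chi}(\bar\nu)$.

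The scores $\chi(x)=\tanh(x/\varepsilon)$, for instance, lead from the median ($\varepsilon\to0$) to the mean ($\varepsilon\to\infty$). In the voting model of [9, 10], our assumptions cover additive individual shocks with a positive log-concave density. We make no claim for other scores.

Here the criterion is a finite procedure. Let $\rho$ be a finite measure on $\mathbb I$ and let $0\le s\le\rho(\mathbb I)-w$. The *window* of $\rho$ with mass $w$ and position $s$ is the part of $\rho$ between the cumulated masses $s$ and $s+w$.

Let $\eta=\sum_{i=1}^nw_i\delta_{z_i}$ with $z_1<\dots<z_n$ and $w_i>0$. Start with $\rho=\pi$. For $i=1,\dots,n$, remove from the current measure $\rho$ the window $\omega$ of mass $w_i$ that has the smallest position among those with
$$\int\chi(y-z_i)\,d\omega(y)\ge0.$$
We say that $(\chi,\pi,\eta)$ *passes* if such a window exists in each of the $n$ steps. For arbitrary $\eta\in\mathcal P$, let $\eta_N$ be its push-forward via $y\mapsto\lfloor Ny\rfloor/N$.

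**Theorem 15 (M-regression).** *Let $\pi\in\mathcal P$.*

1. *A finitely supported $\eta$ belongs to $\mathcal R_{T_\chi}(\pi)$ if and only if $(\chi,\pi,\eta)$ and $(\bar\chi,\bar\pi,\bar\eta)$ pass.*
2. *An arbitrary $\eta\in\mathcal P$ belongs to $\mathcal R_{T_\chi}(\pi)$ if and only if $(\chi,\pi,\eta_N)$ and $(\bar\chi,\bar\pi,(\bar\eta)_N)$ pass for all $N\in\mathbb N$.*

*Proof.* By Theorem 3 and reflection it suffices to describe $\mathcal R^\downarrow:=\mathcal R^\downarrow_{T_\chi}(\pi)$. This set is closed, because $\mathcal R_{T_\chi}(\pi)$ is compact and $\preceq$ is a closed relation. Since $\eta_N\preceq\eta$ and $\eta_N\to\eta$, we have $\eta\in\mathcal R^\downarrow$ exactly if $\eta_N\in\mathcal R^\downarrow$ for all $N$. It remains to show that a finitely supported $\eta$ lies in $\mathcal R^\downarrow$ exactly if $(\chi,\pi,\eta)$ passes.

Such an $\eta$ lies in $\mathcal R^\downarrow$ if and only if $\rho=\pi$ has a decomposition into nonnegative measures
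$$
\rho=\nu_1+\dots+\nu_n,\qquad\nu_i(\mathbb I)=w_i,\qquad\int\chi(y-z_i)\,d\nu_i(y)\ge0.\tag{17}
$$
Indeed, if $Z\sim\eta$ and $Z\le T_\chi(\kappa)$ for a splitting $\kappa$, take $\nu_i=\mathbb E[\kappa;Z=z_i]$. Conversely, given (17), let $\kappa=\nu_i/w_i$ with probability $w_i$.

If the triple passes, the removed windows form such a decomposition. For the converse it suffices, by induction, to show the following: whenever a finite measure $\rho$ satisfies (17), the first step can be carried out and the remainder has a decomposition of the same kind for $i=2,\dots,n$.

We use $x=\chi(y-z_1)$ as the coordinate. By log-concavity, $\chi'(y-z_i)/\chi'(y-z_1)$ is increasing in $y$. Hence $\chi(y-z_i)=f_i(x)$ with $f_i$ increasing and convex.

The integral of $x$ over a window of mass $w_1$ is continuous and increasing in the position. The two extreme windows minimize and maximize this integral among all submeasures of $\rho$ with mass $w_1$. Some window $\omega'$ therefore satisfies $\int x\,d\omega'=\int x\,d\nu_1\ge0$. So the window $\omega$ of the first step exists, and its position is at most that of $\omega'$.

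Let $[b,c]$ be the convex hull of the support of $\omega'$, and let $f:\mathbb R\to\mathbb R$ be increasing and convex. Let $l$ be the affine function which agrees with $f$ at $b$ and $c$, or a supporting line at $b$ if $b=c$. Both $f-l$ and $\nu_1-\omega'$ are nonpositive on $(b,c)$ and nonnegative outside $[b,c]$. Therefore
$$\int f\,d(\nu_1-\omega')=\int(f-l)\,d(\nu_1-\omega')\ge0.$$
Since also $\int f\,d\omega\le\int f\,d\omega'$, we obtain
$$
\int f\,d(\rho-\nu_1)\le\int f\,d(\rho-\omega)\qquad\text{for all increasing convex }f.
$$
These two measures have equal mass and compact support. By Strassen's theorem on submartingales [15, Theorem 9], there is a Markov kernel $\Gamma$ which maps $\rho-\nu_1$ to $\rho-\omega$ and satisfies $\int x'\,\Gamma(x,dx')\ge x$ for $(\rho-\nu_1)$-almost every $x$. Jensen's inequality gives $\int f_i\,d(\nu_i\Gamma)\ge\int f_i\,d\nu_i\ge0$ for $i\ge2$. Thus $\rho-\omega=\sum_{i\ge2}\nu_i\Gamma$ is the required decomposition. ∎

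By Lemma 1, the case $\pi=\lambda$ describes the distributions of the M-regression functions of all copulas in $\mathcal C^d_A$.

## Appendix A. Proofs for Section 2

*Proof of Lemma 1.* If $(\mathbf X,Y)\sim C\in\mathcal C^d_A$, then $K_C(\mathbf X,\cdot)$ is a splitting of $\lambda$. Conversely, let $\kappa$ be a splitting of $\lambda$. As $\mathcal P$ is a Polish space, there is a Borel map $k:\mathbb I\to\mathcal P$ whose distribution under $\lambda$ is that of $\kappa$. The measure on $\mathbb I^d$ with covariate distribution $\mu_A$ and kernel $\mathbf x\mapsto k(x_1)$ has last marginal $\mathbb E\kappa=\lambda$. It therefore corresponds to a copula $C\in\mathcal C^d_A$, and $T(K_C(\mathbf X,\cdot))$ is distributed as $T(\kappa)$.

For the second assertion, note that the probability measures $P$ on $\mathcal P$ form a convex and weakly compact set. The set in question is its image under the continuous affine map $P\mapsto(\int\nu\,dP(\nu),P^T)$. ∎

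*Proof of Lemma 2.* For bounded Borel $f$, the function $\mathcal Mf$ is bounded and lower semicontinuous. The operator $\mathcal M$ preserves order, and $\|\mathcal Mf-\mathcal Mf'\|_\infty\le\|f-f'\|_\infty$. Hence $D\mapsto\mathcal M(\gamma g+(1-\gamma)D)$ is an order-preserving contraction, with constant $1-\gamma$, of the Banach space of bounded Borel functions on $(0,1]$. It has a unique fixed point $D$.

From $\|D\|_\infty\le\gamma\|g\|_\infty+(1-\gamma)\|D\|_\infty$ we get $\|D\|_\infty\le\|g\|_\infty$. Together with $D_1\ge0=D_0$ this proves the first property. A function $D'$ as in the second property satisfies $D'\ge0=D_0$, hence $D'\ge D_n$ for all $n$ by induction, and so $D'\ge D$.

For the third property, suppose that $h(u):=f(u)+cu$ is increasing. Then so is
$$
\mathcal Mf(u)+cu=\max\Big\{cu,\ \sup_{0<\ell\le u}\Big(\frac{c\ell}2+\frac1\ell\int_{u-\ell}^uh\,d\lambda\Big)\Big\}.
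$$
Applying this to $f=\gamma g+(1-\gamma)D_n$ shows inductively that every $D_n(u)+cu$ is increasing, and the property passes to the limit. ∎
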